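\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Cross-ratios of the views determine whether planar least-squares
tomography can converge on shape-regular meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least-squares projection method for the planar X-ray transform
with finitely many views, an operator with infinite-dimensional kernel. The
domain is convex and satisfies a mild condition on its chords (a disc
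qualifies), the detector variable is continuous, and the trial functions are
discontinuous piecewise polynomials of any fixed degree. We prove that some
sequence of shape-regular meshes makes the method converge for all exact data
if and only if all cross-ratios of the view directions are algebraic numbers.
In the algebraic case we construct such meshes from a number field. If one
cross-ratio is transcendental, convergent sequences of triangulations still
exist, but their mean aspect ratio must grow at least like
$\exp(c\sqrt{\log N})$ in the number $N$ of cells. We also show that the method
with square pixels diverges for some exact data as soon as one view is not
horizontal, vertical or diagonal.
\end{abstract}

\section{Introduction}

This paper concerns the choice of trial spaces for the least-squares projection
method when the operator has a large kernel. We treat a basic example of this
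situation, the reconstruction of an image from finitely many X-ray projections.

Let $T:X\to Y$ be a bounded linear operator between real Hilbert spaces, with
kernel $\cN(T)$, range $\cR(T)$ and Moore--Penrose inverse $T^\dag$. We write
$P_Z$ for the orthogonal projection onto a closed subspace $Z$. Suppose that
$X_n\subseteq X$ are finite-dimensional and $P_{X_n}\to I$ strongly, and put
$T_n:=TP_{X_n}$. Following Du and Du \cite{DD14}, we call $\{(X_n,T_n)\}$ an LPA
(least-squares projection approximation). It is \emph{convergent} if
$T_n^\dag y\to T^\dag y$ for every $y$ in the domain of $T^\dag$, and
\emph{divergent} otherwise. Convergence is equivalent to
\begin{equation}\label{stab}
\sup_n\|T_n^\dag T\|<\infty ,
\end{equation}
and it implies $\|T_n^\dag y-T^\dag y\|\le C\dist(T^\dag y,X_n)$; see
\cite[Lemma 2.2]{DD14}. Divergent examples were given by Seidman \cite{Sei} and
Du \cite{Du}.

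Du and Du \cite{DD14} identified two necessary conditions for \eqref{stab}. The
first is \emph{kernel approximability},
\begin{equation}\label{KA}
\dist\bigl(f,\cN(T)\cap X_n\bigr)\to0\qquad\text{for all }f\in\cN(T).
\end{equation}
The second is $\sup_n\theta_n<\pi/2$, where the \emph{offset angle} $\theta_n$
is the largest canonical angle between $T^\dag T(X_n)$ and $T^*T(X_n)$. They
proved that the two together are sufficient when $\dim\cN(T)<\infty$, and
proposed them as a guide for choosing $X_n$. For arbitrary kernels, Kindermann
\cite{Kin} characterized \eqref{stab} by other angles, and Du and Du
\cite{DD20} by the offset angles together with the angles between $X_n$ and
$\cN(T)$.

These criteria test a given sequence of spaces. They leave open whether a given
operator has a convergent LPA among the spaces used in computation. For many
injective operators this is settled by inverse inequalities, as in Natterer's
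work \cite{Nat}, and quasi-uniform finite elements suffice. We show that for
tomography with finitely many views the answer is arithmetic. In the setting
described below, our results are the following.

\begin{itemize}
\item If four of the views have a transcendental cross-ratio, then piecewise
polynomials of fixed degree diverge on every shape-regular sequence of meshes,
however it is graded or adapted to the views.
\item If all cross-ratios are algebraic, they converge on a suitable sequence
of quasi-uniform, shape-regular triangulations. Without shape regularity, a
convergent sequence exists for every set of views.
\item Square pixels have kernel approximability exactly when all slopes are
rational, but they can converge only for the slopes $0,\pm1,\infty$.
\end{itemize}

We now fix the setting. Let $\Omega\subset\R^2$ be nonempty, bounded, open and
convex, and let $d_1,\dots,d_m$ be pairwise nonparallel unit vectors. Put
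$\pi_j(z):=z\cdot d_j^\perp$ and $I_j:=\pi_j(\Omega)$, and define
\begin{equation}\label{T}
R_jf(t):=\int_{\Omega\cap\{\pi_j=t\}}f\,ds,\qquad
T:=(R_1,\dots,R_m):L^2(\Omega)\to\bigoplus_{j=1}^mL^2(I_j).
\end{equation}
We assume throughout that the chord lengths $c_j:=R_j1$ satisfy
\begin{equation}\label{H}
\int_{I_j}\frac{dt}{c_j(t)}<\infty\qquad(1\le j\le m).
\end{equation}
This holds for all directions if $\partial\Omega$ is of class $C^2$. For
$m\ge2$ it also holds for the field of view $\bigcap_j\{|\pi_j|<1\}$, where even
$\inf c_j>0$. The \emph{cross-ratios of the views} are the numbers
\[
\frac{\det(d_i,d_k)\det(d_j,d_l)}{\det(d_i,d_j)\det(d_k,d_l)}
\qquad(i,j,k,l\text{ distinct}).
\]

Fix integers $p\ge0$ and $q\ge3$. A \emph{mesh} $\cM$ is a nonempty finite
family of closed convex polygons in $\overline\Omega$, called cells, with
disjoint nonempty interiors and at most $q$ vertices each. The space $X(\cM)$
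consists of the functions that are polynomials of degree at most $p$ on each
cell and vanish outside the cells. The \emph{mean aspect ratio} of a mesh with
$N$ cells is
\[
\kappa(\cM):=\frac1N\sum_{K\in\cM}\frac{(\diam K)^2}{|K|}.
\]
It is bounded along every shape-regular sequence, with arbitrary grading and
hanging nodes. A sequence $\{\cM_n\}$ is \emph{refining} if the largest cell
diameter and the uncovered area of $\Omega$ both tend to zero. The spaces
$X_n=X(\cM_n)$ then define an LPA.

\begin{theorem}\label{th1}
Let $T$ be given by \eqref{T}, assume \eqref{H}, and suppose that some
cross-ratio of the views is transcendental. Then every mesh $\cM$ with $N$ cells
satisfies
\[
\kappa(\cM)\,\bigl\|(TP_{X(\cM)})^\dag T\bigr\|^4\ge
c'\exp\bigl(c\sqrt{\log N}\bigr).
\]
Here $c>0$ is absolute, and $c'>0$ depends only on $\Omega$, the views, $p$ and
$q$.
\end{theorem}

\begin{theorem}\label{th2}
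Let $T$ be given by \eqref{T}, assume \eqref{H}, and fix the degree $p\ge0$.

{\rm(a)} There is a refining sequence of conforming triangulations whose LPA is
convergent.

{\rm(b)} The following conditions are equivalent:
\begin{itemize}
\item[\rm(i)] all cross-ratios of the views are algebraic (this is vacuous for
$m\le3$);
\item[\rm(ii)] some refining sequence of conforming, quasi-uniform,
shape-regular triangulations has a convergent LPA;
\item[\rm(iii)] some refining sequence of meshes with
$\sup_n\kappa(\cM_n)<\infty$ has a convergent LPA.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th3}
Let $T$ be given by \eqref{T} and assume \eqref{H}. Let $X_n$ be spanned by the
indicator functions of the pixels $n^{-1}(k+[0,1]^2)$, $k\in\Z^2$, contained in
$\overline\Omega$.

{\rm(a)} Kernel approximability holds if and only if every view has slope in
$\Q\cup\{\infty\}$.

{\rm(b)} If some slope lies outside $\{0,\pm1,\infty\}$, as it must when
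$m\ge5$, then $\|T_n^\dag T\|\ge cn$ for some $c>0$ and all large $n$.

{\rm(c)} If all slopes lie in $\{0,\pm1,\infty\}$ and $\inf c_j>0$ for every
$j$, then the LPA is convergent.
\end{theorem}

\begin{remark}
Arithmetic conditions on directions are familiar from questions of
\emph{uniqueness} in tomography. See Katz \cite{Katz} for pixel images, Gardner
and McMullen \cite{GM} for convex bodies, Gardner and Gritzmann \cite{GG} for
lattice sets, and \cite{BGH,HS} for quasicrystals. A dichotomy between
algebraic and transcendental parameters also occurs in the counting problems of
Laczkovich and Ruzsa \cite{LR} and of Konyagin and \L aba \cite{KL}. Our lower
bound reduces to a theorem of Conlon and Lim \cite{CL} from that line of work.
In the algebraic case our vertices lie in a model set in the sense of Meyer
\cite{Mey}. To our knowledge, the link between this dichotomy and the
convergence of a discretization is new.
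\end{remark}

Sections 2, 3 and 4 contain the proofs of the three theorems. Section 5 gives
examples, and Section 6 compares the results with the two conditions of
\cite{DD14}. The letters $c,C$ denote positive constants that may change from
line to line.

\section{Proof of Theorem \ref{th1}}

The idea is that stability forces the discretized operator to have small rank,
and small rank forces the vertices of the mesh to have few distinct
projections. We need five lemmas. The first is a known criterion of Vainikko
and H\"amarik; see \cite[Theorems 3 and 18]{Kin}.

\begin{lemma}\label{norm}
Let $Z\subseteq X$ be finite-dimensional, $Q:=(TP_Z)^\dag T$ and $U:=T^*T(Z)$.
Then $\|Q\|$ is the least constant $C\ge0$ such that $\|u\|\le C\|P_Zu\|$ for
all $u\in U$. Moreover, $\|Qf\|=\dist(f,\cN(T)\cap Z)$ for $f\in Z$.
\end{lemma}

\begin{proof}
Put $B:=P_ZT^*$. Then $Q^*=T^*B^\dag$, and $B^\dag$ has range $T(Z)$. If
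$u=T^*y$ with $y\in T(Z)$, then $Q^*P_Zu=T^*B^\dag By=u$, so
$\|u\|\le\|Q\|\|P_Zu\|$. Conversely, for every $f\in X$ we have $Q^*f\in U$ and
$\|P_ZQ^*f\|=\|BB^\dag f\|\le\|f\|$. Finally, on $Z$ the operator $Q$ is the
orthogonal projection onto $Z\ominus(\cN(T)\cap Z)$.
\end{proof}

The next lemma is a version of the closedness of sums of ridge functions; compare
\cite{HaSo,Bom}.

\begin{lemma}\label{ridge}
There is a constant $C_*$ such that, for all $f\in L^2(\Omega)$,
\begin{align}
\|P_{\cN(T)^\perp}f\|^2&\le C_*\sum_j\int_{I_j}\frac{|R_jf|^2}{c_j}\,dt,
\label{r1}\\
\sum_j\|(R_jf)\circ\pi_j\|_{L^2(\Omega)}&\le C_*\|T^*Tf\|.\label{r2}
\end{align}
\end{lemma}

\begin{proof}
Let $\mathcal H:=\bigoplus_jL^2(I_j,c_j\,dt)$, and define
$S:\mathcal H\to L^2(\Omega)$ by $Sg:=\sum_jg_j\circ\pi_j$. Then $S$ extends
$T^*$, and $S^*f=(R_jf/c_j)_j$. The diagonal entries of $S^*S$ are identities.
With respect to the weighted measures, its $(j,k)$ entry for $j\ne k$ has an
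integral kernel bounded by $C/(c_j(s)c_k(t))$. This entry is Hilbert--Schmidt by
\eqref{H}. Hence $S$ has finite-dimensional kernel and closed range. The range
equals $\cN(S^*)^\perp=\cN(T)^\perp$, and $S^*$ is bounded below on it. This is
\eqref{r1}.

If $Sh=0$, applying $\prod_{k\ne j}\partial_{d_k}$ in the sense of distributions
shows that each $h_j$ is a polynomial. By \eqref{H}, the functional
$g\mapsto\sum_j\int g_jh_j\,dt$ is therefore bounded on $\mathcal H$. The common
kernel of these functionals is a closed subspace meeting $\cN(S)$ only in $0$,
so $S$ is bounded below on it. It contains $Tf$, because
$\langle Tf,h\rangle_Y=\langle f,Sh\rangle=0$. This gives \eqref{r2}.
\end{proof}

In the next two lemmas, $\cM$ is a mesh with $N$ cells and vertex set $V$, and
\[
Z:=X(\cM),\qquad Q:=(TP_Z)^\dag T,\qquad r:=\dim T(Z).
\]

\begin{lemma}\label{rank}
We have $r\le C\|Q\|^2\sqrt{\kappa(\cM)N}$.
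\end{lemma}

\begin{proof}
Let $u_1,\dots,u_r$ be an orthonormal basis of $T^*T(Z)\subseteq\cN(T)^\perp$.
Let $\varphi$ run through an orthonormal basis of $Z$ whose members are each
supported in one cell. By Lemma \ref{norm} and \eqref{r1},
\[
\frac r{\|Q\|^2}\le\sum_i\|P_Zu_i\|^2
\le\sum_\varphi\|P_{\cN(T)^\perp}\varphi\|^2
\le C_*\sum_j\sum_\varphi\int\frac{|R_j\varphi|^2}{c_j}\,dt .
\]
If $\varphi$ is supported in $K$, then $|\varphi|\le C_p|K|^{-1/2}$. Indeed, this
inequality is affinely invariant, and an affine map places $K$ between
concentric discs of radii $1$ and $2$. Hence
$|R_j\varphi|^2\le C|K|^{-1}(\diam K)R_j\chi_K$, and
\[
\int\frac{|R_j\varphi|^2}{c_j}\,dt
\le C\frac{\diam K}{|K|}\int_K\frac{dz}{c_j(\pi_jz)}
\le C\frac{\diam K}{|K|^{1/2}}\Bigl(\int_K\frac{dz}{c_j(\pi_jz)^2}\Bigr)^{1/2}.
\]
Sum over the cells, apply the Cauchy--Schwarz inequality, and use
$\int_\Omega c_j(\pi_jz)^{-2}dz=\int_{I_j}dt/c_j<\infty$.
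\end{proof}

\begin{lemma}\label{vert}
We have $N\le2|V|$ and $|\pi_j(V)|\le qr$ for every $j$.
\end{lemma}

\begin{proof}
The angles of a cell sum to at least $\pi$, and the angles at a point of $V$ sum
to at most $2\pi$. This gives the first inequality.

The function $R_j\chi_K$ is piecewise affine on $\R$, and its break points are
exactly the projections of the vertices of $K$. There is no cancellation,
because on $\pi_j(K)$ it is the concave upper boundary of $K$ minus the convex
lower boundary. At most $r$ of these functions span all the others. A break
point of a linear combination is a break point of one of its terms, so
$|\pi_j(V)|\le qr$.
\end{proof}

We use three results from additive combinatorics.
\begin{itemize}
\item[(A)] A bipartite graph with parts $A,B$ of size $s$ and with $\delta s^2$
edges has subsets $A'\subseteq A$, $B'\subseteq B$ of size at least $\delta s/8$
such that any $a\in A'$ and $b\in B'$ are joined by at least
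$2^{-12}\delta^5s^2$ walks of length three \cite[Lemma 5.2]{FS}.
\item[(B)] Finite sets of real numbers satisfy
$|A_1||A_2+A_3|\le|A_1+A_2||A_1+A_3|$ \cite{Ruz}.
\item[(C)] There is an absolute $c>0$ such that
$|B+\lambda B|\ge\exp(c\sqrt{\log|B|})\,|B|$ for every nonempty finite
$B\subset\R$ and every transcendental $\lambda$ \cite[Theorem 1.1]{CL}.
\end{itemize}

\begin{lemma}\label{add}
If some cross-ratio is transcendental, then every nonempty finite
$V\subset\R^2$ satisfies
$\max_j|\pi_j(V)|^2\ge c|V|\exp(c\sqrt{\log|V|})$, with $c>0$ absolute.
\end{lemma}

\begin{proof}
We run the Balog--Szemer\'edi--Gowers argument for two linear forms at once. In
suitable coordinates, four of the $\pi_j$ are multiples of $x$, $y$, $x+y$ and
$x+\lambda y$, with $\lambda$ transcendental. Let $s:=\max_j|\pi_j(V)|$ and
$\delta:=|V|/s^2$. Then $V\subseteq A\times B$ for some sets $A,B$ of size $s$.
Regard $V$ as a bipartite graph and take $A',B'$ from (A).

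Let $\mu\in\{1,\lambda\}$. A walk $a,b',a',b$ gives a representation
\[
a+\mu b=(a+\mu b')-(a'+\mu b')+(a'+\mu b)
\]
by three values of $x+\mu y$ on $V$. For fixed $a,b$, different walks give
different triples, and there are at most $s^3$ triples in all. Thus
$|A'+\mu B'|\le2^{12}\delta^{-5}s$. By (C) and (B),
\[
\exp\bigl(c\sqrt{\log|B'|}\bigr)\le\frac{|B'+\lambda B'|}{|B'|}
\le\frac{|A'+B'|\,|A'+\lambda B'|}{|A'||B'|}\le2^{30}\delta^{-12}.
\]
Either $\delta\le s^{-1/10}$ or $|B'|\ge s^{9/10}/8$. Since $s^2\ge|V|$, both
cases give $\delta^{-1}\ge c\exp(c\sqrt{\log|V|})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Lemmas \ref{add}, \ref{vert} and \ref{rank} give
\[
cN\exp\bigl(c\sqrt{\log N}\bigr)\le\max_j|\pi_j(V)|^2\le q^2r^2
\le Cq^2\|Q\|^4\kappa(\cM)N .
\]
Divide by $N$.
\end{proof}

\section{Proof of Theorem \ref{th2}}

By Lemma \ref{norm}, the mesh has to detect the functions $T^*Tf$ with
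$f\in X(\cM)$. These have break lines through every vertex in every direction
$d_j$. We shall detect them by placing thin triangles between consecutive break
lines. The vertices of these triangles create new break lines, so we first
prepare a way of adding vertices that is certain to stop.

Choose linear coordinates $(x,y)$ in which $d_j$ is parallel to
$v_j=(\lambda_j,1)$, and put $t_j:=x-\lambda_jy$. We call $y$ the height. By the
\emph{algebraic case} we mean that (i) holds. In that case we arrange that all
$\lambda_j$ are algebraic. To do so, map three directions (or all, if $m<3$) to
rational ones, and then apply a rational shear so that none is horizontal.

Let $\Lambda\subset\R$ be a finitely generated additive group containing $1$,
all $\lambda_i$ and all $\lambda_i\lambda_j$. Put
\[
\Gamma:=\Lambda^2\subset\R^2,\qquad E:=\Gamma\otimes_{\Z}\R .
\]
We regard the elements of $\Gamma$ both as points of the plane, where they may be
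dense, and as points of the finite-dimensional space $E$, where they form a
lattice. Let $\rho:E\to\R^2$ be the linear extension of the inclusion
$\Gamma\subset\R^2$. Let $\Gamma_j$ consist of the elements of $\Gamma$ that are
parallel to $v_j$ in the plane, let $G_j$ be its span in $E$, and put
$H_j:=G_j\cap\ker\rho$. Fix an inner product on $E$, and numbers
\[
s_a\in\Lambda\quad\text{with}\quad|s_a-a|\le\tfrac14\qquad(a\in\Z).
\]
In general we may take $s_a=a$.

In the algebraic case we make these choices as follows. Let
$F:=\Q(\lambda_1,\dots,\lambda_m)$, and choose $\Lambda\subset F$ spanning $F$
over $\Q$. The algebra $\Lambda\otimes_\Z\R=F\otimes_\Q\R$ splits as
$\R\times\mathcal A$, where the first factor comes from the inclusion
$F\subset\R$. Thus $E=\R^2\times\mathcal A^2$, and $\rho$ is the first
projection. Make the two factors orthogonal, and write $z^\star$ for the
component of $z$ in $\mathcal A^2$. Since $G_j=(F\otimes_\Q\R)v_j$ is invariant
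under multiplication by the idempotent $(0,1)$,
\begin{equation}\label{star}
z\in G_j\quad\Longrightarrow\quad z^\star\in H_j .
\end{equation}
After dividing $\Lambda$ by a large integer, we can take $s_a\in\Lambda$ within
$1/4$ of $(a,0)\in\R\times\mathcal A$. Then $(s_a,s_b)^\star$ is bounded
uniformly in $a,b$.

\begin{lemma}\label{lift}
For $\sigma\subseteq\{1,\dots,m\}$ let $G_\sigma:=\sum_{j\in\sigma}G_j$ and
$H_\sigma:=\sum_{j\in\sigma}H_j$. Then
$\|(I-P_{H_\sigma})z\|\le C|\rho z|$ for all $z\in G_\sigma$.
\end{lemma}

\begin{proof}
As $E$ is finite-dimensional, it suffices to prove
$G_\sigma\cap\ker\rho\subseteq H_\sigma$. Let $z=\sum_{j\in\sigma}z_j$ with
$z_j\in G_j$ and $\rho z=0$. Then $\sum\rho z_j=0$ is a linear relation among
the $v_j$, $j\in\sigma$. It is a real combination of the relations
\[
(\lambda_j-\lambda_k)v_i+(\lambda_k-\lambda_i)v_j+(\lambda_i-\lambda_j)v_k=0
\qquad(i,j,k\in\sigma).
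\]
Their terms lie in $\Gamma_i,\Gamma_j,\Gamma_k$, so these relations hold in $E$
as well. Subtracting the same combination from the family $(z_j)$ leaves $z$
unchanged and puts each $z_j$ in $H_j$.
\end{proof}

The next lemma adapts the boundedness of successive projections onto affine
subspaces \cite{ADW,Mes}. For the first inequality in \eqref{ind}, compare
\cite{KKM}.

\begin{lemma}\label{chain}
Let $z_0,\dots,z_k\in E$ and indices $j_1,\dots,j_k$ satisfy
\[
|\rho z_i|\le\beta\quad(i\ge0),\qquad
z_i-z_{i-1}\in G_{j_i},\quad\|P_{H_{j_i}}z_i\|\le\beta\quad(i\ge1).
\]
Then $\|z_k\|\le\|z_0\|+C\beta$, with $C$ independent of $k$ and of the indices.
\end{lemma}

\begin{proof}
Put $\Pi_j:=I-P_{H_j}$, and attach the product $\Pi:=\Pi_{j_k}\cdots\Pi_{j_1}$
to the word $j_1\dots j_k$. We prove, by induction on the size of the set
$\sigma$ of letters in the word, that
\begin{equation}\label{ind}
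\|z-\Pi z\|^2\le C(\|z\|^2-\|\Pi z\|^2)\quad(z\in E),\qquad
\|z_k-\Pi z_0\|\le C\beta .
\end{equation}
Both inequalities are trivial for the empty word. For a word $j$ of length one,
the first is Pythagoras' theorem. The second follows from Lemma \ref{lift} and
the identity $z_1-\Pi_jz_0=P_{H_j}z_1+\Pi_j(z_1-z_0)$. If \eqref{ind} holds for
two words, it holds for their concatenation with $C$ doubled.

Cut the given word, from the left, into shortest segments containing every
letter of $\sigma$, and a remainder that misses a letter. Each segment is a word
missing a letter, followed by one letter. By induction, \eqref{ind} holds with a
uniform constant for the remainder, the segments and all their initial parts.

Let $\Pi'$ be the product for one segment. For each $j\in\sigma$, some initial
part of the segment has a product with range in $H_j^\perp$. Hence
$\|P_{H_j}z\|^2\le C(\|z\|^2-\|\Pi'z\|^2)$, and summing over $j$ gives
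\begin{equation}\label{contr}
\|P_{H_\sigma}z\|^2\le C(\|z\|^2-\|\Pi'z\|^2).
\end{equation}
Every $\Pi_j$ with $j\in\sigma$ preserves $H_\sigma$ and is the identity on
$H_\sigma^\perp$. Thus $\|z-\Pi z\|\le2\|P_{H_\sigma}z\|$, and \eqref{contr} for
the first segment proves the first inequality in \eqref{ind}.

By \eqref{contr}, each segment contracts $H_\sigma$ by a fixed factor less than
one. Now $z_k-\Pi z_0$ is the sum of the errors made in the segments and in the
remainder, each of size at most $C\beta$ and each multiplied by the later
products. Its component in $H_\sigma$ is therefore bounded by $C\beta$ times a
geometric series. Its component in $H_\sigma^\perp$ equals
$(I-P_{H_\sigma})(z_k-z_0)$, which has norm at most $C\beta$ by Lemma
\ref{lift}. This completes the induction.
\end{proof}

Let $z\in\Gamma$, an index $j$ and a real number $y_0$ be given. The coset
$z+G_j$ contains a point orthogonal to $H_j$ whose image under $\rho$ has height
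$y_0$. Since $\Gamma_j$ is a full lattice in $G_j$, rounding gives a point $z'$
with
\begin{equation}\label{move}
z'\in z+\Gamma_j,\qquad|\mathrm{height}(z')-y_0|\le C_0,\qquad
\|P_{H_j}z'\|\le C_0,
\end{equation}
where $C_0$ is fixed. In the plane, $z$ and $z'$ have the same value of $t_j$.

\medskip\noindent\emph{Construction of the meshes.}
Let $M>2m$ be a large integer, and put $\ell:=M^3$. From now on, the constants
$C$ are independent of $M$ and $n$, and $n$ is large depending on $M$. We work in
the dilated domain $n\Omega$. Let $J_j$ be the open interval $t_j(n\Omega)$
shortened by $\sqrt n$ at each end, and let
\[
D:=\{z\in n\Omega:\ t_j(z)\in J_j\text{ for all }j\}.
\]
This is a convex set.

\emph{Bricks.} For $\nu\in\Z$, row $\nu$ is the strip
$s_{4\ell\nu}\le y\le s_{4\ell(\nu+1)}$. It has \emph{type $j$} if
$\nu\equiv2j-1$ or $\nu\equiv2j\pmod M$, where $1\le j\le m$. In the first case
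cut it along the lines $x=s_{\ell^2a}$ with $a$ odd, and in the second case
along those with $a$ even. Call the other rows \emph{fine}, and cut them along
all lines $x=s_a$ and $y=s_b$. The resulting closed rectangles are the
\emph{bricks}. Let $V_0\subset\Gamma$ be the set of brick corners in $D$.

\emph{Vertices.} Start with $V=V_0$. Whenever a line $\{t_j=a\}$ contains a
point $z\in V$ and has not yet been treated, treat it as follows. For every row
$\nu$ of type $j$ whose intersection with the line lies in $D$, add to $V$ three
points $a_1,a_2,a_3$, obtained from $z$ by \eqref{move} with
\begin{equation}\label{ideal}
y_0=(4\nu+i)\ell,\qquad i=1,2,3 .
\end{equation}
For large $M$ they lie on the line in this order, in the interior of the row.

Every added point is the end of a chain of steps \eqref{move} that starts in
$V_0$ and stays in $D$. By Lemma \ref{chain}, all such points lie in a bounded
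subset of the lattice $\Gamma\subset E$. Hence the procedure stops with a finite
set $V\subset D\cap\Gamma$. We call the elements of $t_j(V)$ the
\emph{$j$-knots}.

\emph{Triangles.} Suppose that the lines of two consecutive $j$-knots $a<b$ both
received points in a given row of type $j$. We call the triangles
\[
a_1a_2b_3\qquad\text{and}\qquad a_1b_2b_3
\]
\emph{needles}. The only points of $V$ in the interior of that row are the
triples added on the lines $t_j=\mathrm{const}$. So a needle contains no point of
$V$ other than its vertices, and edges of needles do not cross. A noncrossing
straight-line graph on a finite, noncollinear point set extends to a
triangulation of its convex hull with the same vertices. For each brick $B$ such
that $V\cap B$ is not collinear, triangulate the convex hull of $V\cap B$, using
all points of $V\cap B$ and all needles contained in $B$. Let $\cM$ be the union
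of these triangulations, and put $\cM_n:=n^{-1}\cM$.

\begin{lemma}\label{mesh}
For fixed $M$, the $\cM_n$ form a refining sequence of conforming
triangulations. In the algebraic case they are quasi-uniform and shape-regular.
\end{lemma}

\begin{proof}
An edge lying on the boundary of a brick joins consecutive points of $V$ on that
boundary, so the triangulations of different bricks match. The cells of $\cM$
lie in $D$, have diameter at most $C\ell^2$, and cover every brick contained in
$D$. This proves the first assertion.

In the algebraic case, let $z_0,\dots,z_k$ be a chain leading from $V_0$ to a
point of $V$. By \eqref{star} and \eqref{move}, Lemma \ref{chain} applies to
$z_0^\star,\dots,z_k^\star$ with $\beta=C_0$. Hence $\|z^\star\|\le C$ on $V$.
Every edge vector $e\in\Gamma$ of $\cM$ thus satisfies $|\rho e|\le C\ell^2$ and
$\|e^\star\|\le C$. Only finitely many lattice points do so. Consequently the
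cells of $\cM$ are translates of finitely many nondegenerate triangles, which do
not depend on $n$.
\end{proof}

Let $w_j(t)$ be the length, measured in $y$, of the chord
$n\Omega\cap\{t_j=t\}$.

\begin{lemma}\label{box}
For every closed interval $\Delta\subset J_j$ of length at most $3M$, the set
$D$ contains a parallelogram
$B_\Delta=\{t_j\in\Delta,\ y_\Delta\le y\le y_\Delta+h_\Delta\}$ with
\[
h_\Delta=(1-o(1))\max_\Delta w_j\to\infty\qquad(n\to\infty),
\]
uniformly in $\Delta$. For large $n$, every closed subinterval of $J_j$ of
length $2$ contains a $j$-knot.
\end{lemma}

\begin{proof}
Let $\alpha$ be an endpoint of $I_j$. Since $c_j$ is concave and positive,
$c_j(t)/|t-\alpha|$ is monotone, and \eqref{H} forces it to tend to infinity as
$t\to\alpha$. After scaling, $\inf_{J_j}w_j/\sqrt n\to\infty$.

The heights of the two ends of a chord are a convex and a concave function of
$t$, both of size $O(n)$. On $J_j$ their Lipschitz constants are therefore
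$O(\sqrt n)$, so they vary by $O(M\sqrt n)$ on $\Delta$. Removing a further
$O(\sqrt n)$ at both ends ensures $t_k\in J_k$ for $k\ne j$. This gives
$B_\Delta$. If $|\Delta|=2$, then $B_\Delta$ crosses a fine row and contains a
corner of a brick.
\end{proof}

\begin{lemma}\label{ref}
For every polynomial $g$ of degree at most $p+1$ there is a function
$\varphi(\xi,\zeta)$ on $[0,1]^2$ with the following properties. On each side of
the diagonal $\xi=\zeta$ it is a polynomial of degree at most $p$, with
coefficients bounded by $C_p\|g\|_{L^2(0,1)}$. It satisfies
$\int_0^1\varphi(\xi,\zeta)\,d\zeta=g(\xi)$. The function $\varphi-\int_0^1g$
changes sign when $\xi$ and $\zeta$ are exchanged.
\end{lemma}

\begin{proof}
On the polynomials $h$ of degree at most $p+1$ with mean zero, define
\[
\varphi_h(\xi,\zeta):=\frac{h(\xi)-h(\zeta)}{|\xi-\zeta|},\qquad
Lh(\xi):=\int_0^1\varphi_h(\xi,\zeta)\,d\zeta .
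\]
The operator $L$ maps this space into itself. It is invertible, because
\[
\int_0^1h\,Lh=\frac12\iint\frac{(h(\xi)-h(\zeta))^2}{|\xi-\zeta|}
\,d\xi\,d\zeta>0\qquad(h\ne0).
\]
Take $\varphi:=\int_0^1g+\varphi_h$, where $Lh=g-\int_0^1g$.
\end{proof}

We come to the main estimate. Unmarked norms of functions of two variables are
those of $L^2(n\Omega)$.

\begin{lemma}\label{main}
For each $j$, let $g_j$ be a polynomial of degree at most $p+1$ between
consecutive $j$-knots, and zero outside the extreme ones. Put
$u_j:=g_j\circ t_j$, $u:=\sum_ju_j$ and $P:=P_{X(\cM)}$. If $M$ is large and
$n\ge n_0(M)$, then
\[
\|u\|\le CM^{1/2}\|Pu\|+CM^{-1/2}\sum_j\|u_j\| .
\]
\end{lemma}

\begin{proof}
Fix $j$ and use the coordinates $(t,y)$ with $t=t_j$; the Jacobian is one. By
Lemma \ref{box}, we can group the intervals between consecutive $j$-knots into
consecutive blocks $\Delta$ with $M\le|\Delta|\le3M$. Let $\bar u_j$ be the
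orthogonal projection of $u_j$ onto the span of the indicator functions of the
strips $n\Omega\cap\{t\in\Delta\}$. We shall show that
\begin{align}
\|(I-P)\bar u_j\|^2&\le CM^{-1}\|u_j\|^2,\label{low}\\
\|u_j-\bar u_j\|^2&\le CM\|Pu\|^2+CM^{-1}\sum_k\|u_k\|^2.\label{high}
\end{align}
The lemma follows, since
$\|u\|\le\|Pu\|+\sum_j\bigl(\|u_j-\bar u_j\|+\|(I-P)\bar u_j\|\bigr)$.

\emph{Step 1: proof of \eqref{low}.} The bricks of fine rows that lie in
$B_\Delta$ are unions of cells. Within $B_\Delta$ they miss only $2m$ rows out of
every $M$, and a boundary layer of width $C$. By Lemma \ref{box}, they cover all
but a fraction $C/M$ of the strip $n\Omega\cap\{t\in\Delta\}$, on which
$\bar u_j$ is constant. The restriction of $\bar u_j$ to all these bricks belongs
to $X(\cM)$. This proves \eqref{low}, since $\|\bar u_j\|\le\|u_j\|$.

\emph{Step 2: good rows.} Fix a block $\Delta$. Call a row of type $j$
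\emph{good} if its intersection $W$ with $\{t\in\Delta\}$ lies in $B_\Delta$ and
in a single brick. In a good row, both needles over every knot interval in
$\Delta$ are cells of $\cM$.

Within two adjacent rows of type $j$, the coordinate $x$ varies on
$\{t\in\Delta\}$ by at most $3M+|\lambda_j|(8\ell+1)<\ell^2-1$. So this set meets
at most one of the lines $x=s_{\ell^2a}$, and such a line cuts only one of the
two rows. Hence, for large $n$,
\begin{equation}\label{count}
\#\{\text{good rows}\}\ge\frac{\max_\Delta w_j}{8\ell M}.
\end{equation}

\emph{Step 3: a test function.} Let row $\nu$ be good. On $\Delta$, let $g$ be
$g_j$ minus its mean over $\Delta$, and put $\gamma:=\|g\|_{L^2(\Delta)}$. Over
a knot interval $[a,b]\subseteq\Delta$ use the affine coordinates
\[
\xi:=\frac{t-a}{b-a},\qquad\zeta:=\frac y\ell-(4\nu+1)-\xi .
\]
If the vertices had exactly the heights \eqref{ideal}, the two needles would be
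the two halves of the unit square in Lemma \ref{ref}. On each of these squares
let $\Phi$ be the function that the lemma assigns to $g|_{[a,b]}$, and let
$\Phi=0$ elsewhere. Then
\begin{equation}\label{marg}
\int\Phi(t,y)\,dy=\ell g(t)\quad(t\in\Delta),\qquad
\int_\Delta\Phi(t,y)\,dt=0\quad(y\in\R).
\end{equation}
For the second identity, note that fixing $y$ fixes $\xi+\zeta$. The
antisymmetric parts then integrate to zero, and the constant parts give a
multiple of $\int_\Delta g=0$.

For $t\in(a,b)$, let $A(t)$ be the root mean square of $g$ over $[a,b]$, so that
$\int_\Delta A^2=\gamma^2$. The function $\Phi(t,\cdot)$ is supported in an
interval of length $\ell$, and its supremum and total variation are at most
$CA(t)$. Therefore
\begin{equation}\label{shift}
\|\Phi\|^2\le C\ell\gamma^2,\qquad
\int|\Phi(t,y+s)-\Phi(t,y)|^2dy\le C|s|A(t)^2 .
\end{equation}
Define $\Phi'\in X(\cM)$ by using the same polynomials on the actual needles. For
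fixed $t$, this moves the three break points of $\Phi(t,\cdot)$ by at most $C_0$.
Hence $\|\Phi-\Phi'\|\le C\gamma$.

For $k\ne j$ we have $t_k=t+\mu y$ with $\mu=\lambda_j-\lambda_k\ne0$. Fix
$\tau\in\Delta$ and put $\Phi_k(t,y):=\Phi(t,y+(t-\tau)/\mu)$. A change of
variable and \eqref{marg} give
\[
\langle\Phi_k,u_k\rangle=\iint\Phi(t,y)\,g_k(\tau+\mu y)\,dt\,dy=0,
\]
while \eqref{shift} gives $\|\Phi-\Phi_k\|\le CM^{1/2}\gamma$. For large $M$, the
functions $\Phi,\Phi',\Phi_k$ are all supported in $W$.

\emph{Step 4: proof of \eqref{high}.} By Step 3,
\begin{align*}
\ell\gamma^2=\langle\Phi,u_j\rangle
&=\langle\Phi',Pu\rangle+\langle\Phi-\Phi',u\rangle
-\sum_{k\ne j}\langle\Phi-\Phi_k,u_k\rangle\\
&\le C\gamma\Bigl(\ell^{1/2}\|Pu\|_{L^2(W)}
+M^{1/2}\sum_k\|u_k\|_{L^2(W)}\Bigr).
\end{align*}
As $\ell=M^3$, it follows that
\[
\ell\gamma^2\le C\|Pu\|_{L^2(W)}^2+CM^{-2}\sum_k\|u_k\|_{L^2(W)}^2 .
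\]
The integral of $|u_j-\bar u_j|^2$ over the strip of $\Delta$ is at most
$\gamma^2\max_\Delta w_j$. Sum the last inequality over the good rows, use
\eqref{count}, and then sum over the blocks. The sets $W$ lie in $n\Omega$ and
have disjoint interiors, so we obtain \eqref{high}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
(a) Let $X_n:=X(\cM_n)$, $f\in X_n$ and $u:=T^*Tf=\sum_ju_j$, where
$u_j:=(R_jf)\circ\pi_j$. The function $R_jf$ is a polynomial of degree at most
$p+1$ between consecutive projected vertices, and it vanishes outside the extreme
ones. Our change of coordinates and the dilation multiply all $L^2$ norms by a
common factor. So Lemma \ref{main} applies, and with \eqref{r2} it gives
\[
\|u\|\le CM^{1/2}\|P_{X_n}u\|+CC_*M^{-1/2}\|u\| .
\]
Fix $M$ so large that $CC_*M^{-1/2}\le1/2$. By Lemma \ref{norm},
$\|T_n^\dag T\|\le2CM^{1/2}$ for all $n\ge n_0(M)$. Together with Lemma
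\ref{mesh}, this proves (a).

(b) The same meshes prove (i)$\Rightarrow$(ii), by Lemma \ref{mesh}. The
implication (ii)$\Rightarrow$(iii) is immediate. The number of cells tends to
infinity along a refining sequence, so Theorem \ref{th1} gives
(iii)$\Rightarrow$(i).
\end{proof}

\section{Proof of Theorem \ref{th3}}

In this section $X_n$ is the pixel space, $P_n:=P_{X_n}$, and
$\mathcal L:=\partial_{d_1}\cdots\partial_{d_m}$. We first record a standard
description of the kernel.

\begin{lemma}\label{ghost}
The space $\mathcal LC_c^\infty(\Omega)$ is a dense subspace of $\cN(T)$.
\end{lemma}

\begin{proof}
The inclusion is clear. If $f\in L^2(\Omega)$ is orthogonal to this space, then
$\mathcal Lf=0$ as a distribution. Dilating about an interior point and
mollifying, we approximate $f$ by smooth solutions on convex neighborhoods of
$\overline\Omega$. Each such solution $h$ has the form $\sum_jg_j\circ\pi_j$ with
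smooth $g_j$. This follows by induction on $m$: write $\partial_{d_m}h$ in this
form with $m-1$ terms, and subtract suitable primitives of the terms from $h$.
Hence $f\in\overline{\cR(T^*)}=\cN(T)^\perp$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
(a) Suppose that each $d_j$ is parallel to a nonzero $e_j\in\Z^2$, and let
$\psi\in C_c^\infty(\Omega)$. Apply to $P_n\psi$ the $m$ difference quotients
$h\mapsto n(h(\cdot+e_j/n)-h)$. For large $n$ the result lies in
$\cN(T)\cap X_n$. Since these operators commute with averaging over pixels, it
converges to a fixed nonzero multiple of $\mathcal L\psi$. Lemma \ref{ghost}
gives \eqref{KA}.

If $d_j$ has irrational slope, the images of the pixels under $R_j$ are distinct
translates of one compactly supported function. They are linearly independent,
so $\cN(T)\cap X_n=\{0\}$ and \eqref{KA} fails.

(b) Since $T_n^\dag T$ vanishes on $\cN(T)$, Lemma \ref{norm}, \eqref{r1} and
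\eqref{H} give
\[
\dist(f,\cN(T)\cap X_n)\le C\|T_n^\dag T\|\max_i\|R_if\|_\infty
\qquad(f\in X_n).
\]
It suffices to find $f_n\in X_n$ with $\max_i\|R_if_n\|_\infty=O(1/n)$ whose
distance from $\cN(T)\cap X_n$ is bounded below. If some slope is irrational,
take $f_n:=P_n\mathcal L\psi$ with $0\ne\psi\in C_c^\infty(\Omega)$.

Otherwise, after exchanging the axes if necessary, some $\pi_j$ is a multiple of
$ax+by$ with coprime integers $a,b$ and $|a|\ge2$. The periodic function
$w(y):=\cos(2\pi b\lfloor y\rfloor/a)$ has mean zero. Choose
$\psi\in C_c^\infty(\Omega)$ with $\int\psi=1$, and put
\[
f_n:=w(ny)\,P_n\partial_x\psi,\qquad h_n:=w(ny)\,P_n(ax+by).
\]
Up to a uniform error $O(1/n)$, $f_n$ equals $w(ny)\partial_x\psi$. The integral
of the latter vanishes on horizontal lines. On the lines of any other fixed
direction it is $O(1/n)$, by integration by parts. So
$\|R_if_n\|_\infty=O(1/n)$ for every $i$.

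Two pixels have the same image under $R_j$ exactly when they have the same level
$\nu=ak_1+bk_2$, and different levels give linearly independent images. Thus the
pixel values of an element of $\cN(T)\cap X_n$ sum to zero on each level. On the
pixel $k$, the value of $h_n$ is $n^{-1}(\nu+\frac{a+b}2)\cos(2\pi\nu/a)$, which
depends only on $\nu$. Hence $h_n\perp\cN(T)\cap X_n$. The $h_n$ are bounded, and
$\langle f_n,h_n\rangle$ tends to $-a$ times the mean of $w^2$, which is not
zero. This gives the required lower bound on the distance.

(c) Rescale each $\pi_j$ to be one of $x,y,x+y,x-y$; this changes $\|Tf\|$ only
within constant factors. Call $\pi_jk$ the $j$-level of the pixel $k$, and let
$z_k$ be its center. Consider families $g=(g_j(\nu))$ indexed by the levels that
occur, with $\|g\|^2:=n^{-1}\sum_{j,\nu}g_j(\nu)^2$. Let $S_ng\in X_n$ have the
pixel values $\sum_jg_j(\pi_jk)$. The operators $S_n$ are uniformly bounded. For
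these four directions, the images of the pixels under $R_j$ are the box
functions or the hat functions of a uniform grid. Hence
\[
\|Tf\|^2\asymp n^{-3}\sum_{j,\nu}\Bigl|\sum_{\pi_jk=\nu}f(z_k)\Bigr|^2
=\|S_n^*f\|^2\qquad(f\in X_n).
\]
It suffices to bound the nonzero singular values of $S_n$ from below, since then
$\|T_n^\dag\|$ is bounded. If this fails, there are unit vectors
$g=g^{(n)}\perp\cN(S_n)$ with $S_ng\to0$ along a subsequence.

As $\inf c_j>0$, the set $\overline\Omega$ contains a parallelogram with two
sides on the two supporting lines parallel to $d_j$. Within it, choose
$\lfloor cn\rfloor$ consecutive pixels on each $j$-level, in such a way that the
indices of the first pixels on levels $\nu,\nu'$ differ by $O(|\nu-\nu'|)$.
Averaging $S_ng$ over these pixels gives
\[
g_j(\nu)=r_j(\nu)+A_j(\nu),\qquad\|r\|\le C\|S_ng\|\to0 .
\]
Here $-A_j(\nu)$ is a sum of averages of the $g_i$, $i\ne j$, over arithmetic
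progressions of length $\lfloor cn\rfloor$. Their step is $\pm2$ if $d_i$ and
$d_j$ are the two diagonals, and $\pm1$ otherwise. If $\nu\equiv\nu'\pmod2$,
corresponding progressions differ in $O(|\nu-\nu'|)$ terms. By the
Cauchy--Schwarz inequality,
\[
|A_j(\nu)|\le C,\qquad|A_j(\nu)-A_j(\nu')|\le C\bigl(|\nu-\nu'|/n\bigr)^{1/2}
\quad(\nu\equiv\nu'\bmod2).
\]
By the Arzel\`a--Ascoli theorem, there are continuous functions $F_j^0,F_j^1$
such that, along a further subsequence, $\|g-\tilde g\|\to0$, where
\[
\tilde g_j(\pi_jk):=F_j^{\pi_jk\bmod2}(\pi_jz_k).
\]
Then $S_n\tilde g\to0$. Taking Riemann sums over each class $k\equiv e\pmod2$,
$e\in\{0,1\}^2$, we find that $\sum_jF_j^{\pi_je\bmod2}\circ\pi_j$ vanishes on
$\Omega$. Therefore $S_n\tilde g=0$ exactly. This forces $\|g-\tilde g\|\ge1$, a
contradiction.
\end{proof}

\section{Examples and Remarks}

\begin{example}[Equally spaced views]
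Let $\Omega$ be a disc and $d_j=(\cos(j\pi/m),\sin(j\pi/m))$. All cross-ratios
are algebraic, so Theorem \ref{th2} provides quasi-uniform, shape-regular
triangulations with a convergent LPA. For $m=5$ and $m\ge7$, no periodic mesh can
take their place, whatever the fixed degree $p$.

To see this, fix a doubly periodic tiling by convex polygons with finitely many
cells per period. Scale it by $1/n$ and keep the $N$ cells contained in
$\overline\Omega$. If some $d_j$ is not parallel to a period, then $\pi_j$ is
injective on each lattice orbit of vertices. Lemmas \ref{vert} and \ref{rank}
then give $r\ge cN$ and $\|T_n^\dag T\|\ge cN^{1/4}$. So convergence requires
every view to be parallel to a period, and hence every cross-ratio to be
rational. But four consecutive views have the cross-ratio $2+2\cos(2\pi/m)$,
which is irrational for $m=5$ and $m\ge7$.
\end{example}

\begin{example}[Divergence although both conditions of \cite{DD14} hold]
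\label{both}
Let $m\ge2$ and $\Omega=\bigcap_j\{|\pi_j|<1\}$. Since $\inf c_j>0$, the range
of $T$ is closed by \eqref{r1}. By \cite[proof of Theorem 1.2]{DD14},
\[
1/\cos\theta_n=\|I-T^\dag P_{T(X_n)}T\|\le1+\|T^\dag\|\|T\|,
\]
so $\sup_n\theta_n<\pi/2$ for every LPA. With two views of slopes $0$ and $1/2$,
the pixel spaces also have kernel approximability, and yet they diverge by
Theorem \ref{th3}.

For arbitrary views and $p\ge3m-3$, kernel approximability holds on every
refining, shape-regular sequence of conforming triangulations of the whole
polygon $\Omega$. Indeed, interpolate $\psi\in C_c^\infty(\Omega)$ by the
$C^{m-1}$ triangular element of degree $4m-3$. The interpolants $\psi_n$ converge
to $\psi$ in $H^m(\Omega)$ \cite{BZ}, and they have compact support for large
$n$. Hence $\mathcal L\psi_n\in\cN(T)\cap X_n$ converges to $\mathcal L\psi$, and
Lemma \ref{ghost} applies. If a cross-ratio is transcendental, all of these LPAs
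satisfy both conditions, and all of them diverge.
\end{example}

\begin{remark}
For $m\ge4$, almost every choice of views has a transcendental cross-ratio,
while the choices with only algebraic cross-ratios are dense. Whenever
\eqref{stab} fails, the uniform boundedness principle shows that
$\{T_n^\dag Tf\}$ is unbounded for a residual set of exact solutions
$f\in\cN(T)^\perp$.
\end{remark}

\begin{remark}
Theorem \ref{th1} also holds for continuous Lagrange elements of degree $p\ge3$
on triangulations. Lemma \ref{rank} remains valid for every subspace of
$X(\cM)$. In Lemma \ref{vert}, replace $\chi_K$ by the product of the three
barycentric coordinates of $K$. Its projection is a multiple of the B-spline
whose knots are the projected vertices, each taken twice, so it has the same
break points as $R_j\chi_K$.
\end{remark}

\section{Conclusions}

For the X-ray transform \eqref{T} on a convex domain satisfying \eqref{H}, and
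for discontinuous piecewise polynomials of any fixed degree, we have shown that
\[
\begin{array}{c}\text{some refining shape-regular}\\
\text{sequence of meshes converges}\end{array}
\quad\Longleftrightarrow\quad
\begin{array}{c}\text{all cross-ratios of the}\\
\text{views are algebraic.}\end{array}
\]
The table compares convergence with the two conditions of \cite{DD14}, for the
domain of Example \ref{both}.

\begin{center}
\begin{tabular}{|p{5.6cm}|c|c|c|}
\hline
Trial spaces and views & $\sup\theta_n<\frac\pi2$ & \eqref{KA} & Convergent\\
\hline
Pixels, some slope irrational & yes & no & no\\ \hline
Pixels, all slopes in $\Q\cup\{\infty\}$, one outside $\{0,\pm1,\infty\}$
& yes & yes & no\\ \hline
Pixels, all slopes in $\{0,\pm1,\infty\}$ & yes & yes & yes\\ \hline
Shape-regular conforming triangulations of $\Omega$, $p\ge3m-3$, a
transcendental cross-ratio & yes & yes & no\\ \hline
Meshes of Section 3, any views & yes & yes & yes\\ \hline
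\end{tabular}
\end{center}

Lemma \ref{rank} explains why kernel approximability is not enough here. That
condition asks only that $\cN(T)\cap X_n$ become dense in $\cN(T)$. Convergence
on shape-regular meshes requires $\cN(T)\cap X_n$ to have codimension
$O(\sqrt{\dim X_n})$ in $X_n$, and transcendental cross-ratios make this
impossible.

Our meshes need not be nested, and they leave a boundary layer of vanishing area
uncovered. We do not know whether nested meshes can be used in Theorem
\ref{th2}, or whether the growth rate in Theorem \ref{th1} is sharp.

\end{document}
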